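# Exceptional families of elements for noncompact fields: where the duality mapping fails, and how to correct it in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Hilbert spaces, a complementarity problem given by a field $I-T$, with $T$ a $k$-set contraction and $k<1$, has a solution or an exceptional family of elements. We determine what remains of this alternative in Banach spaces, measuring noncompactness by the Hausdorff measure. With the duality mapping $J$ in place of $I$, it holds on all cones for some $k>0$ if and only if the space is reflexive and asymptotically uniformly convex of power type 2. In $L^p[0,1]$ we find all admissible $k$; for $p>2$ no $k>0$ is admissible in any equivalent norm. Nevertheless, every separable Banach space, reflexive or not, carries a monotone homogeneous operator $G$ of linear growth such that the alternative holds for $J+\lambda G-T$ whenever $k<\lambda/4$. Separability cannot be omitted.

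**Key words:** Exceptional family of elements (EFE), Complementarity, Generalized projection, Measure of noncompactness, Monotone operator

## INTRODUCTION

The method of exceptional families of elements (EFE) reduces the solvability of a complementarity problem to the absence of certain unbounded families of points (Isac *et al.*, 1997). In Hilbert spaces it covers the fields $I-T$ in which $T$ is a $k$-set contraction with $k<1$ (Isac, 1998; 2000). Using the generalized projection of Alber (1996), Isac and Li (2005) treated the fields $J-T$, with $T$ completely continuous, in uniformly convex and uniformly smooth spaces. They ended by suggesting that further Hilbert space results, including those of (Isac, 1998), could be carried over. Later work treated mappings defined only on the cone (Li and Whitaker, 2005), multivalued variational inequalities in normed spaces (Bianchi *et al.*, 2006) and Alber's projection in general Banach spaces (Khan *et al.*, 2022). To our knowledge, the question about $k$-set contractions has remained unanswered.

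We answer it in two parts. First, for $J$ the extension is possible, on all cones and for some $k>0$, exactly when the space is reflexive and asymptotically uniformly convex of power type 2 (Theorem 3). It therefore fails in $\ell^p$, $L^p$ and $W^{m,p}$ for $p>2$, under every renorming. In $L^p[0,1]$ with $1<p<2$ it holds exactly for $k\le p-1$, where $k$ refers to the Hausdorff measure of noncompactness (Theorem 4).

Second, and this is our main result, an arbitrarily small monotone correction of $J$ removes the obstruction in **every separable Banach space**. We construct one operator $G$ such that $(G+\partial\psi)^{-1}$ is everywhere defined, continuous, and multiplies the Hausdorff measure by at most 4, for every proper lower semicontinuous convex $\psi$ (Theorem 1). The alternative follows for $J+\lambda G-T$ with $k<\lambda/4$ (Theorem 2). No reflexivity, smoothness or rotundity is needed. On $\ell^p(\Gamma)$ with $p>2$ and $|\Gamma|\ge\aleph_\omega$, no such correction exists (Theorem 5).

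The triangular form of $G$ was suggested by the operator of Gossez (1972) on $\ell^1$ and its variant on $c_0$ (Bueno and Svaiter, 2013), both of which were devised as counterexamples. Our negative results adapt the shift constructions of Kakutani (1943) and Klee (1955). The passage from a contractive projection to the alternative follows the Hilbert space argument.

## PRELIMINARY

Throughout, $E$ is an infinite-dimensional real Banach space, and
$$Jx=\{h\in E^*:\langle h,x\rangle=\|h\|^2=\|x\|^2\}$$
is the subdifferential of $\frac12\|\cdot\|^2$ at $x$.

For a bounded set $D$, the Hausdorff measure $\chi(D)$ is the infimum of the $r$ such that finitely many balls of radius $r$ cover $D$. It vanishes exactly on relatively compact sets, and $\chi(\operatorname{conv}(D\cup\{0\}))=\chi(D)$ (Banaś and Goebel, 1980).

A mapping $T$ is a **$k$-ball contraction** if it is continuous, bounded on bounded sets, and $\chi(T(D))\le k\chi(D)$ for all bounded $D$. The case $k=0$ is complete continuity. Kuratowski's measure lies between $\chi$ and $2\chi$, so assertions of the form "for some $k>0$" are the same for ball contractions and set contractions.

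**Lemma 1** Let $S\subset E$ be bounded, $\chi(S)>s>0$, and let $(e_n)$ be any sequence in $E$. There is a sequence $(x_i)$ in $S$ such that $\liminf\|x_i-z\|\ge s$ for every $z$ in the closed linear span of all the $e_n$ and $x_n$.

**Proof** A bounded set lying within distance $s$ of a finite-dimensional subspace has measure at most $s$. So we can choose $x_i\in S$ at distance greater than $s$ from $\operatorname{span}\{e_1,\dots,e_i,x_1,\dots,x_{i-1}\}$. ∎

**Lemma 2** (Himmelberg *et al.*, 1969) Let $C\subset E$ be nonempty, closed, bounded and convex. Let $F:C\to2^C$ be upper semicontinuous with nonempty compact convex values. If $\chi(F(D))<\chi(D)$ for all $D\subset C$ with $\chi(D)>0$, then $F$ has a fixed point.

For reflexive $E$, let $c(E)\in[0,1]$ be the largest $c$ such that
$$\liminf\|x+u_n\|^2\ge\|x\|^2+c\liminf\|u_n\|^2 \tag{1}$$
for all $x\in E$ and all weakly null sequences $(u_n)$. We call $E$ **asymptotically uniformly convex of power type 2** if $c(E)>0$. This is the sequential form of the notion studied in (Johnson *et al.*, 2002).

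**Definition 1** A **reference operator** is a monotone mapping $A:E\to2^{E^*}$ with nonempty values such that $A(tx)=tAx$ for $t>0$ and, for some constants $\alpha,\beta>0$,
$$\langle h,x\rangle\ge\alpha\|x\|^2,\qquad \|h\|\le\beta\|x\|\qquad(h\in Ax).$$

The duality mapping of any equivalent norm is a reference operator.

## COMPLEMENTARITY PROBLEMS AND GENERALIZED PROJECTIONS

Let $K\subset E$ be a closed convex cone with dual cone $K^*$. For $x\in K$ put
$$N_K(x)=\{\nu\in E^*:\langle\nu,z-x\rangle\le0\text{ for all }z\in K\},$$
and put $N_K(x)=\emptyset$ otherwise. Given a reference operator $A$ and $T:E\to E^*$, we consider
$$NCP(A-T,K):\quad\text{find }x\in K,\ h\in Ax\text{ with }h-Tx\in K^*,\ \langle h-Tx,x\rangle=0.$$
Equivalently, $Tx\in Ax+N_K(x)$. Thus the solutions are the fixed points of $\pi_K\circ T$, where
$$\pi_K=(A+N_K)^{-1}$$
is the **generalized projection** associated with $A$.

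For $A=J$ this is Alber's projection: $\pi_K(y)$ is the set of minimizers of $\frac12\|x\|^2-\langle y,x\rangle$ on $K$. It is closed and convex, and its elements have a common norm, at most $\|y\|$.

**Proposition 1** Let $E$ be reflexive with $c=c(E)>0$, and let $A=J$. Then $\pi_K$ is upper semicontinuous with nonempty compact convex values, and $\chi(\pi_K(D))\le(2/c)\chi(D)$ for bounded $D$.

**Proof** Minimizers exist by reflexivity. Let $0<s<\chi(\pi_K(D))$ and $\delta>\chi(D)$. Choose $x_i\in\pi_K(y_i)$, $y_i\in D$, by Lemma 1. After passing to a subsequence, $\|y_i-y\|\le\delta$ for a fixed $y$, the $x_i$ converge weakly to some $x\in K$, and $\|x_i-x\|\to t\ge s$. Minimality gives
$$\tfrac12\|x_i\|^2-\tfrac12\|x\|^2\le\langle y_i,x_i-x\rangle\le\delta\|x_i-x\|+o(1).$$
By Eq.(1), $ct^2/2\le\delta t$, so $s\le2\delta/c$. This proves the estimate. In particular $\pi_K$ maps compact sets to relatively compact sets. Its graph is closed, and the other assertions follow. ∎

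In $L^p$ we need the sharp convexity inequality of Ball *et al.* (1994) in a strict form. We follow their derivation from Hanner's inequality.

**Proposition 2** Let $E$ be a closed subspace of some $L^p(\mu)$, $1<p<2$, and let $A=J$. Then $\pi_K$ is single-valued. For all $R,\varepsilon>0$ there is $\eta\in(0,1)$ such that
$$\|\pi_Ky-\pi_Ky'\|\le\max\Big\{\varepsilon,\frac{\|y-y'\|}{p-1+\eta}\Big\}\qquad(\|y\|,\|y'\|\le R).$$

**Proof** The space is uniformly convex and smooth, so $\pi_K$ and $J$ are single-valued. For $x,z\in E$ put $a=\|x+z\|/2$ and $b=\|x-z\|/2$. By the inequality of Hanner (1956) and the power mean inequality,
$$\tfrac12(\|x\|^2+\|z\|^2)\ge H(a,b):=\Big(\frac{(a+b)^p+|a-b|^p}{2}\Big)^{2/p}.$$
If $0<b\le a$, the even binomial coefficients of $p$ are nonnegative, so
$$H(a,b)\ge a^2\Big(1+\frac{p(p-1)b^2}{2a^2}\Big)^{2/p}>a^2+(p-1)b^2.$$
If $b>a$, symmetry gives $H(a,b)\ge b^2+(p-1)a^2>a^2+(p-1)b^2$. By compactness, there is $\eta\in(0,1)$ with $H(a,b)\ge a^2+(p-1+2\eta)b^2$ for $0\le a\le R$ and $\varepsilon/2\le b\le R$.

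The non-strict inequality, applied to all pairs of points of a line, shows that
$$g(t)=\tfrac12\|z+t(x-z)\|^2-\tfrac12(p-1)t^2\|x-z\|^2$$
is convex. Hence, if $\|x\|,\|z\|\le R$ and $\|x-z\|\ge\varepsilon$,
$$\langle Jx-Jz,x-z\rangle-(p-1)\|x-z\|^2=g'(1)-g'(0)\ge2\big(g(0)+g(1)-2g(\tfrac12)\big)\ge\eta\|x-z\|^2.$$
For $x=\pi_Ky$ and $z=\pi_Ky'$, monotonicity of $N_K$ gives $\langle Jx-Jz,x-z\rangle\le\|y-y'\|\|x-z\|$. The estimate follows. ∎

## A MONOTONE CORRECTION OF THE DUALITY MAPPING

In this section $E$ is separable and $(e_n)_{n\ge1}$ is dense in its unit sphere. For $h\in E^*$ define
$$p_0(h)=0,\qquad p_n(h)=\max_{i\le n}|\langle h,e_i\rangle|,\qquad m_n(h)=p_n(h)-p_{n-1}(h).$$
Then $p_n(h)$ increases to $\|h\|$, so $\sum m_n(h)=\|h\|$. We define $B:E^*\to E$ by the absolutely convergent series
$$Bh=\sum_{n\ge1}m_n(h)\operatorname{sgn}\langle h,e_n\rangle\,e_n .$$
Thus $Bh$ collects the vectors on which $|h|$ sets a new record, each weighted by the amount of the improvement. The $n$th coefficient equals $\operatorname{sgn}\langle h,e_n\rangle\,(|\langle h,e_n\rangle|-p_{n-1}(h))_+$, and so it is weak\* continuous in $h$.

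**Lemma 3** The mapping $B$ is odd and positively homogeneous, and has the following properties.

(i) $\|Bh\|\le\|h\|$ and $\langle h,Bh\rangle\ge\frac12\|h\|^2$.

(ii) $\langle h-g,Bh-Bg\rangle\ge\frac12(\|h\|-\|g\|)^2$, and the left side vanishes only if $Bh=Bg$.

(iii) If $h_i\to h$ weak\* and $\|h_i\|\to\|h\|+a$, then
$$\limsup_i\|Bh_i-Bh\|\le a,\qquad \liminf_j\liminf_i\langle h_i,Bh_i-Bh_j\rangle\ge\tfrac12a^2.$$
In particular, $B$ is norm continuous.

(iv) If $\langle h-g,x-Bg\rangle\ge0$ for all $g\in E^*$, then $x=Bh$.

**Proof** If $m_n(h)>0$, then $|\langle h,e_n\rangle|=p_n(h)$. Therefore
$$\langle h,Bh\rangle=\sum m_n(h)p_n(h),\qquad \langle g,Bh\rangle\le\sum m_n(h)p_n(g). \tag{2}$$
Since $m_np_n\ge\frac12(p_n^2-p_{n-1}^2)$, we obtain (i).

Put $d_n=p_n(h)-p_n(g)$. By Eq.(2) and its counterpart with $h$ and $g$ interchanged,
$$\langle h-g,Bh-Bg\rangle\ge\sum(d_n-d_{n-1})d_n=\tfrac12(\|h\|-\|g\|)^2+\tfrac12\sum(d_n-d_{n-1})^2.$$
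If the left side is zero, then $m_n(h)=m_n(g)$ for all $n$, and the inequality in Eq.(2) is an equality. The latter forces $\langle h,e_n\rangle$ and $\langle g,e_n\rangle$ to have the same sign whenever $m_n(h)>0$. This proves (ii).

For (iii), split the series after $N$ terms. The first $N$ coefficients converge, and the tail of $Bh_i$ has norm at most $\|h_i\|-p_N(h_i)$. Hence
$$\limsup_i\|Bh_i-Bh\|\le a+2(\|h\|-p_N(h)),$$
and the first assertion follows as $N\to\infty$. Next,
$$\langle h_i,Bh_i\rangle\ge\sum_{n\le N}m_n(h_i)p_n(h_i)+\tfrac12\big(\|h_i\|^2-p_N(h_i)^2\big).$$
Letting $i\to\infty$ and then $N\to\infty$, we get
$$\liminf_i\langle h_i,Bh_i\rangle\ge\langle h,Bh\rangle+a\|h\|+\tfrac12a^2.$$
On the other hand, $\lim_i\langle h_i,Bh_j\rangle=\langle h,Bh_j\rangle$ because $Bh_j\in E$. By the first assertion,
$$\limsup_j\langle h,Bh_j\rangle\le\langle h,Bh\rangle+a\|h\|.$$
Subtracting gives the second assertion.

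For (iv), take $g=h+tv$ with $v\in E^*$, divide by $t$ and let $t\downarrow0$. Then $\langle v,Bh-x\rangle\ge0$ for every $v$. ∎

We define $G=B^{-1}$, that is, $Gx=\{h\in E^*:Bh=x\}$.

**Theorem 1** Let $E$ be a separable Banach space.

(a) $G$ is a reference operator, with $\langle h,x\rangle\ge\frac12\|x\|^2$ and $\|x\|\le\|h\|\le2\|x\|$ for $h\in Gx$.

(b) For every proper lower semicontinuous convex function $\psi$ on $E$, the mapping $R_\psi=(G+\partial\psi)^{-1}$ is defined on all of $E^*$, is single-valued, and is a 4-ball contraction.

(c) If $E$ is uniformly smooth, then $G$ is a homeomorphism of $E$ onto $E^*$.

**Proof** *Existence.* Fix $y\in E^*$ and put $\Psi(h)=\psi^*(y-h)$. This function is proper, convex and weak\* lower semicontinuous, and it has a continuous affine minorant. For $g\in\operatorname{dom}\Psi$, let $C(g)$ be the weak\* closure of
$$\{h:\langle h-g,Bh\rangle+\Psi(h)\le\Psi(g)\}.$$
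By Lemma 3(i), $C(g)$ is bounded, hence weak\* compact. If $h=\sum t_ig_i$ is a convex combination of points of $\operatorname{dom}\Psi$, then
$$\sum t_i\big(\langle h-g_i,Bh\rangle+\Psi(h)-\Psi(g_i)\big)\le0,$$
so $h$ lies in some $C(g_i)$. The KKM lemma of Fan (1961) now gives a point $h$ common to all the $C(g)$.

We conclude by Minty's device. Since $B$ is monotone and $Bg\in E$,
$$\langle h-g,Bg\rangle+\Psi(h)\le\Psi(g)\qquad(g\in\operatorname{dom}\Psi).$$
In particular $\Psi(h)<\infty$. Replace $g$ by $h+t(g-h)$, use the convexity of $\Psi$, divide by $t$ and let $t\downarrow0$. This yields $\langle h-g,Bh\rangle\le\Psi(g)-\Psi(h)$. In other words, $y-h$ maximizes $v\mapsto\langle v,Bh\rangle-\psi^*(v)$. By the Fenchel–Moreau theorem, $y-h\in\partial\psi(Bh)$. Thus $Bh\in R_\psi(y)$.

Taking for $\psi$ the indicator function of a point shows that $G$ has nonempty values. Part (a) now follows from Lemma 3(i) and (ii).

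*Uniqueness.* If $y-h\in\partial\psi(Bh)$ and $y-g\in\partial\psi(Bg)$, then $\langle h-g,Bh-Bg\rangle\le0$. So $Bh=Bg$.

*Boundedness.* If $x=Bh$ and $y-h\in\partial\psi(x)$, then
$$\langle h,x-z\rangle\le\langle y,x-z\rangle+\psi(z)-\psi(x)\qquad(z\in\operatorname{dom}\psi). \tag{3}$$
Fix $z$, and use Lemma 3(i) and a continuous affine minorant of $\psi$. It follows that $h$, $x$ and $\psi(x)$ stay bounded when $y$ does.

*The estimate.* Let $D$ be bounded, $0<s<\chi(R_\psi(D))$ and $\delta>\chi(D)$. By Lemma 1 there are $y_i\in D$ such that $x_i=R_\psi(y_i)$ satisfies $\liminf\|x_i-z\|\ge s$ for every $z\in E$. Write $x_i=Bh_i$ with $y_i-h_i\in\partial\psi(x_i)$. After passing to a subsequence, we may assume that:

- $\|y_i-y\|\le\delta$ for a fixed $y$;
- $h_i\to h$ weak\* and $\|h_i\|\to\|h\|+a$;
- the numbers $t_i=\psi(x_i)-\langle y,x_i\rangle$ converge.

By Lemma 3(iii), $s\le\limsup\|x_i-Bh\|\le a$. By Eq.(3),
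$$\langle h_i,x_i-x_j\rangle\le\delta\|x_i-x_j\|+t_j-t_i.$$
Let $i\to\infty$ and then $j\to\infty$. Lemma 3(iii) gives $a^2/2\le2a\delta$, and so $s\le a\le4\delta$. Hence $\chi(R_\psi(D))\le4\chi(D)$.

*Continuity.* Let $y_i\to y$. By the estimate, every subsequence has a further subsequence along which $x_i\to x$ in norm and $h_i\to h$ weak\*. The inequalities $\langle h_i-g,x_i-Bg\rangle\ge0$ pass to the limit, so $x=Bh$ by Lemma 3(iv). Eq.(3) also passes to the limit. Therefore $x=R_\psi(y)$, and (b) is proved.

*Part (c).* Here $E^*$ is uniformly convex. By Lemma 3(ii) and (iv), $Gx$ is convex and its elements have equal norms, so it is a single point. If $x_i\to x$, then (ii) gives $\|Gx_i\|\to\|Gx\|$, and (iv) gives $Gx_i\to Gx$ weakly. Hence $Gx_i\to Gx$ in norm. The inverse $B$ is everywhere defined and continuous. ∎

## EXCEPTIONAL FAMILIES OF ELEMENTS FOR NONCOMPACT FIELDS

For $A=J$ single-valued, the first part of the next definition is that of Isac and Li (2005).

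**Definition 2** Let $A$ be a reference operator. A family $\{x_r\}_{r>0}\subset K$ is an **EFE** for $A-T$ with respect to $K$ if $\|x_r\|\to\infty$ as $r\to\infty$, and there are numbers $\mu_r>1$ with
$$Tx_r\in A(\mu_rx_r)+N_K(\mu_rx_r).$$
We say that **the alternative holds for $(A,k)$** if, for every closed convex cone $K$ and every $k$-ball contraction $T:E\to E^*$, either $NCP(A-T,K)$ has a solution or $A-T$ has an EFE with respect to $K$.

**Remark** Suppose that $Tx\in A(\mu x)+N_K(\mu x)$ with $\mu\ge1$. Pairing with $x$ gives
$$\alpha\|x\|\le\|Tx\|. \tag{4}$$
So there is no EFE when $T$ has bounded range.

**Lemma 4** Suppose that $\pi_K$ is upper semicontinuous, has nonempty compact convex values, and that the norm is constant on each value. Let $T$ be continuous and bounded on bounded sets, with $\chi(\pi_K(T(D)))<\chi(D)$ for all bounded $D$ such that $\chi(D)>0$. Then $NCP(A-T,K)$ has a solution or $A-T$ has an EFE.

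**Proof** Let $\rho_r$ be the radial retraction onto the ball of radius $r$. It does not increase $\chi$, since $\rho_r(S)\subset\operatorname{conv}(S\cup\{0\})$. On each value of $\pi_K$ it acts as multiplication by a constant. Lemma 2 therefore applies to $\rho_r\circ\pi_K\circ T$ on $\{x\in K:\|x\|\le r\}$. We obtain $x_r=\rho_r(z_r)$ with $z_r\in\pi_K(Tx_r)$.

If $\|z_r\|\le r$ for some $r$, then $x_r$ is a solution. Otherwise $\|x_r\|=r$ and $z_r=\mu_rx_r$ with $\mu_r>1$, for every $r$. ∎

The next two lemmas produce fields with neither a solution nor an EFE.

**Lemma 5** Let $w:[1,\infty)\to E^*$ be norm continuous, with $\|w(t)\|\le1$ and $w(t)\to0$ weak\* as $t\to\infty$. Let $x\in E$ and $0<\delta'<\delta$. There is a continuous $\tau:E\to[1,\infty)$ such that $w\circ\tau$ is a $(1/\delta')$-ball contraction and
$$|\langle w(\tau(\xi)),\xi-x\rangle|<\delta\qquad(\xi\in E).$$

**Proof** The functions $a_n(\xi)=\max_{n\le t\le n+1}|\langle w(t),\xi-x\rangle|$ are 1-Lipschitz and tend pointwise to zero. Choose a continuous $\theta:[0,\infty)\to[0,1]$ equal to 0 on $[0,\delta']$ and to 1 on $[\delta,\infty)$. Put
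$$\tau(\xi)=1+\sum_{n\ge1}n\,\theta(a_n(\xi)).$$
If $\chi(D)<\delta'$, then $a_n<\delta'$ on $D$ for all large $n$. Applied to small balls, this shows that $\tau$ is finite and continuous. It also shows that $\tau(D)$ is bounded, so $\chi(w(\tau(D)))=0$. If $\chi(D)\ge\delta'$, then $\chi(w(\tau(D)))\le1\le\chi(D)/\delta'$.

Finally, let $n$ be the integer part of $\tau(\xi)$. Then $a_n(\xi)<\delta$, since otherwise $\tau(\xi)\ge n+1$. ∎

**Lemma 6** Let $E$ be reflexive or separable, $A$ a reference operator, $x\ne0$ and $\gamma>0$. Suppose that there are weakly null unit vectors $u_n$ and functionals $h_n\in A(x+u_n)$ with $\langle h_n,u_n\rangle\le\gamma$. Then the alternative fails for $(A,k)$ whenever $k>64\gamma$.

**Proof** Choose $\lambda$ with $8\gamma<\lambda<k/8$. Put $\delta=1/8$ and $\delta'=\lambda/k<\delta$. Let $z_n=x+u_n$. Let $v_n$ and $\ell$ be norm-one functionals with $\langle v_n,u_n\rangle=1$ and $\langle\ell,x\rangle=\|x\|$.

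Bounded sequences in $E^*$ have weak\* convergent subsequences, so we may assume that $h_n\to h$ and $v_n\to v$ weak\*. Then $g_n=h_n-h$ and $w_n=(v_n-v)/2$ are weak\* null, $\|w_n\|\le1$, and $\langle w_n,u_n\rangle\to\frac12$. Also $\langle g_n,z_n\rangle=\langle h_n,u_n\rangle+o(1)$. Comparing $h_n$ with an element of $Ax$, monotonicity gives $\liminf\langle h_n,u_n\rangle\ge0$.

Put $M=(\|h\|+\lambda)/\alpha$, and choose $\eta>0$ so small that
$$\lambda(\tfrac18-\eta)>\gamma+\eta+2\eta M/\|x\|. \tag{5}$$
After passing to a sufficiently sparse subsequence, we have for all $n$ and $m$:
$$\langle w_n,u_n\rangle\ge\tfrac12-\eta,\qquad |\langle w_n,u_m\rangle|\le\eta\quad(n\ne m),$$
$$\langle g_n,z_n\rangle\le\gamma+\eta,\qquad \langle g_n,z_m\rangle\ge-\eta,\qquad \langle\ell,z_m\rangle\ge\tfrac12\|x\|.$$
Let $K$ be the closed convex cone generated by the $z_m$. The last two inequalities imply
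$$\langle g_n,\xi\rangle\ge-2\eta\|\xi\|/\|x\|\qquad(\xi\in K).$$
Let $w$ be the piecewise affine path with $w(n)=w_n$. Take $\tau$ from Lemma 5 and set $T=h+\lambda\,w\circ\tau$. This is a $k$-ball contraction with bounded range, so there is no EFE.

Suppose that $\xi$ solves $NCP(A-T,K)$. By Eq.(4), $\|\xi\|\le M$. The functional $W=w(\tau(\xi))$ is a convex combination of two consecutive terms of $(w_n)$. Let $w_n$ be one whose weight is at least $\frac12$. Then
$$\langle W,z_n-\xi\rangle=\langle W,u_n\rangle-\langle W,\xi-x\rangle\ge\tfrac14-\eta-\tfrac18.$$
Since $T\xi\in A\xi+N_K(\xi)$, $z_n\in K$ and $A$ is monotone, we also have $\langle T\xi,z_n-\xi\rangle\le\langle h_n,z_n-\xi\rangle$. Therefore
$$\lambda(\tfrac18-\eta)\le\langle g_n,z_n-\xi\rangle\le\gamma+\eta+2\eta M/\|x\|,$$
contrary to Eq.(5). ∎

## APPLICATIONS TO THE SOLVABILITY OF COMPLEMENTARITY PROBLEMS

We begin with the main existence theorem. By Theorem 1(a), $J+\lambda G$ is a reference operator, and each element of $(J+\lambda G)x$ is within $2\lambda\|x\|$ of $Jx$.

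**Theorem 2** Let $E$ be a separable Banach space, $\lambda>0$ and $0\le k<\lambda/4$. Then the alternative holds for $(J+\lambda G,k)$ and for $(\lambda G,k)$.

**Proof** Let $\iota_K$ be the indicator function of $K$. Put $\psi=\lambda^{-1}(\frac12\|\cdot\|^2+\iota_K)$ in the first case and $\psi=\iota_K$ in the second. By the sum rule for subdifferentials, $\pi_K(y)=R_\psi(y/\lambda)$ in both cases. By Theorem 1, $\pi_K$ is a single-valued $(4/\lambda)$-ball contraction. Apply Lemma 4. ∎

The hypothesis of the first corollary is a variant of Isac's condition $(\Theta)$.

**Corollary 1** Let $E$ be separable, $A=J+\lambda G$, and let $T$ be a $k$-ball contraction with $k<\lambda/4$. Suppose that for every $x\in K$ of sufficiently large norm and every $h\in Ax$ there is $z\in K$ with $\|z\|\le\|x\|/4$ and $\langle h-Tx,x-z\rangle\ge0$. Then $NCP(A-T,K)$ has a solution.

**Proof** Otherwise there is an EFE. It contains a point $x$ of large norm with $Tx=\mu h+\nu$, where $\mu>1$, $h\in Ax$ and $\nu\in N_K(\mu x)=N_K(x)$. For the corresponding $z$,
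$$\langle h,x-z\rangle\ge\big(1+\tfrac\lambda2-\tfrac14(1+2\lambda)\big)\|x\|^2>0.$$
Hence $\langle h-Tx,x-z\rangle=(1-\mu)\langle h,x-z\rangle-\langle\nu,x-z\rangle<0$, a contradiction. ∎

**Corollary 2** Let $E$ be separable, $\psi$ a proper lower semicontinuous convex function with bounded domain, $T$ a $k$-ball contraction and $\lambda>4k$. Then there is $x$ with $Tx\in\partial\psi(x)+\lambda Gx$. In particular, the variational inequality for $\lambda G-T$ is solvable on every nonempty closed bounded convex set.

**Proof** Apply Lemma 2 to $x\mapsto R_{\psi/\lambda}(Tx/\lambda)$ on the closure of $\operatorname{dom}\psi$. ∎

**Remark** The linear relation between $k$ and $\lambda$ has the best possible order. Let $A$ be any reference operator on $c_0$ such that each element of $Ax$ is within $2\lambda\|x\|$ of $Jx$. For the unit vector basis and $n\ge2$ we have $J(2e_1+e_n)=\{2e_1^*\}$. So $\langle h,e_n\rangle\le4\lambda$ for $h\in A(2e_1+e_n)$. By Lemma 6, the alternative fails for $k>256\lambda$.

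We now determine when no correction is needed.

**Theorem 3** If $E$ is not reflexive, the alternative fails for $(J,0)$. If $E$ is reflexive, it holds for $(J,k)$ when $k<c(E)/2$ and fails when $k>128\,c(E)$. Consequently, it holds for some $k>0$ if and only if $E$ is reflexive and asymptotically uniformly convex of power type 2.

**Proof** If $E$ is not reflexive, some $y\in E^*$ does not attain its norm (James, 1964). Then $y\notin J(E)$, and we take $K=E$ and $T\equiv y$.

Let $E$ be reflexive. The positive assertion follows from Proposition 1 and Lemma 4. Now let $c>c(E)$, so that Eq.(1) fails for $c$. After passing to a subsequence, rescaling, and moving $x$ slightly, we obtain $x\ne0$ and weakly null unit vectors $u_n$ with
$$\limsup\|x+2u_n\|^2<\|x\|^2+4c.$$
For $h_n\in J(x+u_n)$, the subgradient inequality gives
$$\langle h_n,u_n\rangle\le\tfrac12\|x+2u_n\|^2-\tfrac12\|x+u_n\|^2.$$
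Since $\liminf\|x+u_n\|\ge\|x\|$, the right side is eventually at most $2c$. By Lemma 6, the alternative fails for $k>128c$. ∎

**Corollary 3** Suppose that $E$ contains an isomorphic copy of $\ell^p$ for some $p>2$. Then, for every equivalent norm and every $k>0$, the alternative fails for $(J,k)$. This applies to $\ell^p$, $L^p[0,1]$ and $W^{m,p}$ with $2<p<\infty$.

**Proof** We may assume that $E$ is reflexive. Let $(e_n)$ be equivalent to the unit vector basis of $\ell^p$. If $c(E)>0$, repeated use of Eq.(1) gives $n_1<n_2<\cdots$ and $c'>0$ with $\|e_{n_1}+\dots+e_{n_N}\|^2\ge c'N$ for all $N$. But the left side is $O(N^{2/p})$. So $c(E)=0$, and Theorem 3 applies. ∎

**Theorem 4** In $L^p[0,1]$ with its usual norm, the alternative holds for $(J,k)$ if and only if

- $k\le p-1$, when $1<p<2$;
- $k<1$, when $p=2$;
- $k=0$, when $2<p<\infty$.

For $1<p<2$, the condition $k\le p-1$ is sufficient in every closed subspace of any $L^p(\mu)$, and hence in $W^{m,p}$ with its usual norm.

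**Proof** For $p>2$, combine Theorem 4 of (Isac and Li, 2005) with Corollary 3.

The case $p=2$ is classical. The projection is nonexpansive, so Lemma 4 applies when $k<1$. For $k=1$, use coordinates in an orthonormal basis and put
$$Tx=\big(\sqrt{1-\|z\|^2},z_1,z_2,\dots\big),\qquad z=\rho_1(x).$$
This is a 1-ball contraction with bounded range and no fixed point.

Let $1<p<2$, let $E$ be a closed subspace of $L^p(\mu)$, and let $T$ be a $(p-1)$-ball contraction. Suppose that $d=\chi(D)>0$. Take $\eta$ from Proposition 2 with $\varepsilon=d/2$ and $R=\sup_D\|Tx\|+2d$. Cover $T(D)$ by finitely many balls, each meeting $T(D)$, of radius $(p-1+\eta/2)d$. Proposition 2 gives $\chi(\pi_K(T(D)))<d$. It also shows that $\pi_K$ is continuous, so Lemma 4 applies.

Finally, let $1<p<2$ and $k>p-1$. Identify $L^p[0,1]$ isometrically with $L^p([0,1]^2)$, and put $q=p/(p-1)$. Let $r_n$ be the Rademacher functions. For $0\le s<1$ define
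$$w(n+s)(u,v)=\begin{cases}r_{n+1}(v),&u<s,\\ r_n(v),&u\ge s.\end{cases}$$
This path is continuous in $L^q$, and it is weakly null by dominated convergence. Each $w(t)$ takes the values $\pm1$ and has mean zero. Since $J^{-1}y=\|y\|_q^{2-q}|y|^{q-1}\operatorname{sgn}y$, for $0<\lambda<1$ the number
$$\delta:=\langle w(t),J^{-1}(1+\lambda w(t))\rangle=\Big(\frac{(1+\lambda)^q+(1-\lambda)^q}2\Big)^{\frac{2-q}q}\frac{(1+\lambda)^{q-1}-(1-\lambda)^{q-1}}2$$
does not depend on $t$. As $\lambda\downarrow0$ we have $\lambda/\delta\to1/(q-1)=p-1$.

Fix $\lambda$ with $\lambda/\delta<k$, and apply Lemma 5 with $x=0$ and $\delta'=\lambda/k$. Then $T=1+\lambda\,w\circ\tau$ is a $k$-ball contraction with bounded range, so there is no EFE for $K=E$. A solution of $J\xi=T\xi$ would satisfy $\langle w(\tau(\xi)),\xi\rangle=\delta$, which Lemma 5 excludes. ∎

The last theorem shows that separability cannot be omitted from Theorem 2, even among uniformly convex and uniformly smooth spaces. We use the free set theorem of Kuratowski (1951): if $|\Gamma|\ge\aleph_n$ and $\Phi$ assigns a finite subset of $\Gamma$ to each $n$-element subset of $\Gamma$, then there is an $(n+1)$-element set $F\subset\Gamma$ with $i\notin\Phi(F\setminus\{i\})$ for all $i\in F$.

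**Theorem 5** Let $2<p<\infty$ and $|\Gamma|\ge\aleph_\omega$. For every reference operator $A$ on $\ell^p(\Gamma)$ and every $k>0$, the alternative fails for $(A,k)$.

**Proof** Suppose that it holds, and put $\gamma=k/65$. For a nonempty finite set $S\subset\Gamma$ with characteristic function $1_S$, let
$$\Phi(S)=\{i\notin S:\langle h,e_i\rangle\le\gamma\text{ for some }h\in A(1_S+e_i)\}.$$
Any sequence of distinct basis vectors $e_i$ is weakly null. So $\Phi(S)$ is finite, by Lemma 6.

For each $N\ge2$, Kuratowski's theorem gives an $N$-element set $F$ with $i\notin\Phi(F\setminus\{i\})$ for all $i\in F$. Any $h\in A(1_F)$ then satisfies $\langle h,e_i\rangle>\gamma$ for all $i\in F$. Hence
$$\gamma N<\langle h,1_F\rangle\le\beta\|1_F\|^2=\beta N^{2/p},$$
which is impossible for large $N$. ∎

## COMMENTS

Theorems 3 and 4 show that uniform convexity and uniform smoothness do not suffice for the theory of the noncompact fields $J-T$. Theorem 2 shows that, in separable spaces, the difficulty comes from requiring the reference operator to be a duality mapping. That theorem concerns the corrected field $J+\lambda G-T$. By Theorem 3, the correction cannot in general be removed by letting $\lambda\to0$.

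We have not determined whether Theorem 2 has an analogue in all spaces of density $\aleph_n$, $1\le n<\omega$. Nor have we found the exact thresholds of Theorem 4 for Kuratowski's measure when $1<p<2$. We do not claim that the constants 4 and 128 are optimal.
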